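# Which Confirmatory Factor Models are Identifiable? A Matching Rule for Arbitrary Loading Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confirmatory factor analysis explains a covariance matrix by correlated latent factors, each loading on a prescribed set of observed variables. Deciding from this loading pattern whether the parameters are identifiable is a classical problem. When variables may load on several factors, the known rules are only necessary or only sufficient. We give a necessary and sufficient rule for generic local identifiability, valid for every pattern, when the factors are freely correlated and the errors are uncorrelated. It consists of an expansion condition, one inequality per factor, and a parity condition, all checked by bipartite matchings. We also determine the dimension of every such model. Finally, we show that a margin of two in the inequalities gives generic global identifiability. The proofs study the Khatri-Rao square of the annihilator of the loading matrix. In a special case, our rule becomes a version of the matching condition for overcomplete topic models of Anandkumar, Hsu, Janzamin and Kakade.

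## 1 Introduction

Confirmatory factor analysis [2, 3] is a standard measurement model in psychology and the social sciences. The investigator specifies which observed variables are *indicators* of each latent factor. The loadings, factor correlations and error variances are then estimated from the observed covariance matrix.

These estimates are meaningful only if the model is identifiable. Textbooks therefore supply identification rules that can be read off the loading pattern [4]. An exact rule is known when each variable loads on a single factor [5]. To our knowledge, finding one for patterns with arbitrary cross-loadings has remained open. We solve this problem for generic local identifiability in the standard model, with freely correlated factors and uncorrelated errors.

### 1.1 Summary of results

**An exact rule.** We attach to each factor an integer, its *slack*, computed from matchings. The model is generically locally identifiable if and only if the pattern satisfies the classical rotation condition, no slack is negative, and a certain odd configuration is absent (Theorem 1). The last obstruction is invisible to parameter counting.

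**Dimension.** The same quantities give the dimension of the model for every pattern, identifiable or not.

**Global identifiability.** Nonnegative slack is necessary for a generically unique solution. We show that slack two is sufficient, and that slack one suffices for factors with at least five indicators (Theorem 2). We do not classify global identifiability within this margin.

### 1.2 Overview of techniques

**A parallel with topic models.** Anandkumar et al. [1] allow arbitrary correlations among topics by working with a column span. They handle overcompleteness by passing to a Khatri-Rao power, whose rank they certify by matching topics to tuples of words.

In factor analysis, unknown error variances hide the column span. Factoring out that span leaves one vector per observed variable, in a space of smaller dimension. The error variances are the weights of this overcomplete family in its Khatri-Rao square. When each factor has an indicator of its own, our rule becomes a version of the perfect 2-gram matching of [1] (Corollary 1).

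**Why matching is not enough.** For general patterns, the vectors of this family cannot be varied independently. We therefore do not compute the rank of their Khatri-Rao square. We show that any unexpected loss of rank is offset by equations coming from the zero loadings.

**Symmetry.** Those equations can be dependent, because the factor covariance is symmetric. Their dependencies are alternating forms. We show that these affect the answer in exactly one configuration.

### 1.3 Related works

**Identification rules.** Parameter counting is necessary, and the two- and three-indicator rules are sufficient [4]. Reilly's exact rule [5] permits correlated errors but no cross-loadings. The side-by-side rule [6] permits cross-loadings and is sufficient. Another sufficient route combines the row-deletion condition of Anderson and Rubin [2] with a rotation condition [7]. A given model can also be tested by computing the rank of its Jacobian, but that does not describe the identifiable patterns.

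**Unrestricted loadings.** Shapiro [8] proved generic local identifiability of the error variances up to Ledermann's bound. Bekker and ten Berge [9] proved generic global identifiability strictly below it. Both statements are special cases of our theorems. The Khatri-Rao square used here appears in [2, 8], in the equivalent form of a Hadamard square.

**Uncorrelated sparse factors.** For uncorrelated factors, Drton et al. [10] bound the dimension by assigning pairs of variables to factors, and Sturma et al. [11] give sufficient matching criteria. That is a different model, which our results do not cover.

## 2 Model

**Notation.** We write $[p]=\{1,\dots,p\}$ and use $e_i$ for standard basis vectors. The space of vectors supported in $S$ is $\mathbb C^S$. If $N$ has columns $n_v$, its *2-gram matrix* $N\odot N$ has columns $n_v\otimes n_v$.

There are $p$ observed variables and $q$ factors. Factor $h$ has a nonempty indicator set $C_h\subseteq[p]$. The model consists of the matrices
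$$\Sigma=A\Phi A^\top+\Omega .$$
Column $a_h$ of $A\in\mathbb R^{p\times q}$ is supported in $C_h$, the matrix $\Phi$ is positive definite, and $\Omega$ is positive diagonal.

Rescaling the factors does not change $\Sigma$, so the number of free parameters is
$$n_{\rm par}=\sum_h(|C_h|-1)+\binom{q+1}2+p .$$

**Definition 1 (Generic identifiability).** The model is *generically locally identifiable* if, for almost all parameters, $\Sigma$ has finitely many preimages up to rescaling of the factors. It is *generically globally identifiable* if there is exactly one.

The dimension of the model is the generic rank of its Jacobian. The *defect* $\delta$ is $n_{\rm par}$ minus this dimension. Generic local identifiability is equivalent to $\delta=0$.

## 3 Conditions for Generic Identifiability

For $T\subseteq[p]$, let $m(T)$ be the largest number of factors that can be matched to distinct indicators in $T$. This is the generic rank of the rows of $A$ indexed by $T$.

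### 3.1 Exact conditions for local identifiability

**Condition 1 (Expansion).** For every factor $h$, we have $m([p]\setminus C_h)=q-1$.

This is the generic form of the classical rotation condition. By Hall's theorem, it says that every nonempty set $J$ of factors has at least $|J|-1+\max_{h\in J}|C_h|$ indicators.

**Definition 2 (Slack).** Under Condition 1, put
$$r(g,h)=|C_g\setminus C_h|+m\big([p]\setminus(C_g\cup C_h)\big)-q+1,\qquad \nu(g)=\#\{h:r(h,g)=0\},$$
$$\operatorname{slack}(g)=\binom{|C_g|-1}{2}+\sum_h r(g,h)-\nu(g).$$

**Condition 2 (Counting).** Every factor has nonnegative slack.

**Definition 3 (Odd factor).** A factor $g$ with three indicators is *odd* if the set $\{h:r(g,h)>0\}$ has odd size, and each of its members has two indicators and satisfies $r(h,g)=0$.

**Condition 3 (Parity).** No factor is odd.

**Theorem 1 (Local identifiability and dimension).** *The model is generically locally identifiable if and only if Conditions 1, 2 and 3 hold. Under Condition 1,*
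$$\delta=\max\Big\{\varepsilon,\ -\min_g\operatorname{slack}(g)\Big\},$$
*where $\varepsilon=1$ if some factor is odd and $\varepsilon=0$ otherwise.*

The proof is in Appendix A. Checking the conditions takes $O(q^2)$ maximum matchings. Appendix A.1 reduces any pattern, in polynomial time, to one that satisfies Condition 1 and has the same dimension.

**Remark 1 (Parity is needed).** Take the indicator sets $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ and $\{1,3,5\}$. This describes three traits measured by two methods, with a factor for one method. Conditions 1 and 2 hold, and there are 21 parameters for 21 covariances. The last factor is odd, so the model has dimension 20.

A *marker* of a factor is an indicator that loads on no other factor. If every factor has one, choose a marker for each and let $C_h^-$ be the remaining indicators of $h$. A pair of variables is *available* to $g$ if it lies in $C_g^-$, or if it consists of the marker of some $h$ and an element of $C_g^-\setminus C_h^-$.

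**Corollary 1 (2-gram matching).** *If every factor has a marker, the model is generically locally identifiable if and only if the factors can be assigned distinct available pairs.*

An assignment using only pairs of the first kind is a perfect 2-gram matching in the sense of [1].

### 3.2 Conditions for global identifiability

**Condition 4 (Margin).** Every factor $g$ with $3\le|C_g|\le\nu(g)+1$ has slack at least one. If in addition $|C_g|\le4$, it has slack at least two.

**Theorem 2 (Global identifiability).** *Under Conditions 1, 2 and 4, the model is generically globally identifiable.*

The proof is in Appendix B.

**Remark 2 (Ledermann's bound).** Give each factor a marker and let it load on all $p-q$ non-markers. Generically, this is the unrestricted model. Every slack equals $\binom{p-q}2-q$, and Theorems 1 and 2 recover the results of [8, 9]. Some margin is needed, since for $p=6$ and $q=3$ the slack is zero and two solutions can occur [12].

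## 4 Identifiability via the 2-gram Matrix

We assume Condition 1 from now on, except in Appendix A.1. Generic ranks do not change on passing to $\mathbb C$, so we work there. Fix $A$ with free entries algebraically independent over $\mathbb Q$, and let $L=\operatorname{Col}(A)$. Condition 1 gives $\dim L=q$ and $L\cap\mathbb C^{C_h}=\mathbb C a_h$.

### 4.1 The overcomplete family

Choose a $(p-q)\times p$ matrix $N$ with kernel $L$, depending rationally on $A$. Write $n_v$ for its columns, and put
$$\langle T\rangle=\operatorname{span}\{n_v:v\in T\},\qquad U_h=\langle C_h\rangle .$$
Then $\dim\langle T\rangle=|T|-q+m([p]\setminus T)$. Hence
$$\dim U_h=|C_h|-1,\qquad r(g,h)=\dim U_g/(U_g\cap U_h).$$
The vectors indexed by $C_h$ are minimally dependent.

We use the following standard first-order principle.

**Lemma 1.** *Let $M(A)$ be a matrix of rational functions over $\mathbb Q$. If $Mx=0$ and $y^\top M=0$ at our generic $A$, then $y^\top\dot Mx=0$ for every variation $\dot A$ of the free loadings.*

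*Proof.* The rank of $M$ is locally constant, so $x$ extends to a smooth family of kernel vectors. Differentiate $Mx=0$ and multiply by $y^\top$. ∎

**Lemma 2.**

(a) *If $Ab$ is supported in $T$ and $b_h\ne0$, then $U_h\subseteq\langle T\rangle$.*

(b) *If $F=\langle T\rangle$, then $\#\{h:U_h\subseteq F\}=\#\{v:n_v\in F\}-\dim F$.*

(c) *If no $n_v$ is zero, every plane containing three pairwise nonparallel $n_v$ equals some $U_g$.*

*Proof.* (a) Let $\xi$ be a functional vanishing on $\langle T\rangle$. The rows of $A$ outside $T$ have right kernel vector $b$ and left kernel vector $(\xi(n_v))_{v\notin T}$. Varying $A_{vh}$ in Lemma 1 gives $\xi(n_v)b_h=0$ for $v\in C_h\setminus T$. So $\xi$ vanishes on $U_h$.

(b) The right side is the dimension of the space of dependencies among the $n_v$ in $F$. By (a), the columns $a_h$ with $U_h\subseteq F$ form a basis of that space.

(c) Suppose the plane contains $s$ of the vectors, on $\ell\ge3$ lines. By (b), it contains $s-2$ of the $U_h$, and only $s-\ell$ of these are lines. ∎

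### 4.2 Characterization of the Jacobian kernel

Let $\mathcal K=\ker(N\odot N)$. With $D=\operatorname{Diag}(d)$, we have $d\in\mathcal K$ exactly when $NDN^\top=0$. Equivalently, $ND=YA^\top$ for some matrix $Y=Y(d)$, which is unique and linear in $d$. Its columns $y_h$ satisfy
$$d_vn_v=\sum_hA_{vh}y_h\qquad(v\in[p]),\tag{1}$$
and they span $\langle\operatorname{Supp}d\rangle$. For symmetric $\Psi$, define
$$K(\Psi)=\{d\in\mathcal K:\ Y(d)\Psi e_h\in U_h\text{ for all }h\}.$$

**Lemma 3.** *For generic symmetric $\Psi$, we have $\delta=\dim K(\Psi)$.*

*Proof.* Put $D=-\dot\Omega$. The kernel of the Jacobian is given by
$$\dot A\Phi A^\top+A\Phi\dot A^\top+A\dot\Phi A^\top=D.$$
A symmetric matrix has the form $A\dot\Phi A^\top$ exactly when $N$ annihilates it, and then $\dot\Phi$ is unique. The equation thus reduces to $N\dot A\Phi A^\top=ND$. This means that $d\in\mathcal K$ and $N\dot A=Y\Psi$, where $\Psi=\Phi^{-1}$.

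Such an $\dot A$ exists exactly when $d\in K(\Psi)$. Its columns are then determined up to multiples of the $a_h$, which are the $q$ rescaling directions. ∎

## 5 Proof Techniques and Auxiliary Results

Lemmas 4 and 6 below give the lower bound on $\delta$. Lemma 5 would give a matching upper bound if the equations defining $K(\Psi)$ were always independent as conditions on $\Psi$. Appendix A analyzes their dependencies.

For a subspace $F$, let
$$R(F)=\sum_h\dim F/(F\cap U_h).$$
For $F_0\subseteq F$, let $B_h(F,F_0)$ be the space of functionals on $F$ that vanish on $F_0$ and on $F\cap U_h$. Put $\mathcal B(F,F_0)=\bigoplus_hB_h(F,F_0)$. Then
$$\dim\mathcal B(F,F_0)=R(F)-R(F_0).\tag{2}$$
For $S\subseteq[p]$, write $R(S)=R(\langle S\rangle)$ and $k(S)=\dim(\mathcal K\cap\mathbb C^S)$. Define the *excess*
$$e(S)=|S|-\binom{\dim\langle S\rangle+1}2-R(S),\qquad e_*=\max_Se(S)\ge e(\emptyset)=0.$$

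**Lemma 4.** *We have $\delta\ge e_*$ and $e_*=\max\{0,-\min_g\operatorname{slack}(g)\}$.*

*Proof.* Let $F=\langle S\rangle$ have dimension $j$. On $\mathbb C^S$, membership in $\mathcal K$ imposes at most $\binom{j+1}2$ equations. Since $Y$ takes values in $F$, membership in $K(\Psi)$ imposes at most $R(F)$ more. Thus $\delta\ge e(S)$.

Replacing $S$ by $\bar S=\{v:n_v\in F\}$ does not decrease the excess. By Lemma 2(b),
$$e(\bar S)=\#\{h:U_h\subseteq F\}-\binom j2-R(F).\tag{3}$$
For $F=U_g$, this is $-\operatorname{slack}(g)$. Each $U_h\subsetneq F$ contributes at least one to $R(F)$. So if $F$ is none of the $U_g$, then $e(\bar S)\le-\binom j2\le0$. ∎

**Lemma 5 (Nullity of the 2-gram matrix).** *For every $S$, we have $k(S)-R(S)\le e_*$.*

*Proof.* Use induction on $|S|$, and let $F=\langle S\rangle$. If the tensors $n_v\otimes n_v$ with $v\in S$ span $\operatorname{Sym}^2F$, then $k(S)-R(S)=e(S)$.

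Otherwise, some symmetric bilinear form $Q$ is nonzero on $F$ and has $Q(n_v,n_v)=0$ for $v\in S$. Let $d\in\mathcal K\cap\mathbb C^S$. Lemma 1, equation (1) and the identity $\dot NA=-N\dot A$ give
$$0=\sum_vd_vQ(n_v,\dot n_v)=-\sum_hQ(y_h,N\dot a_h).$$
Hence $Q(y_h,U_h)=0$ for every $h$.

Put $S_0=\{v\in S:Q(n_v,F)=0\}$, a proper subset of $S$. The linear map $d\mapsto(Q(y_h,\cdot)|_F)_h$ takes values in $\mathcal B(F,\langle S_0\rangle)$. By (1), its kernel lies in $\mathbb C^{S_0}$. Now (2) gives $k(S)-R(S)\le k(S_0)-R(S_0)$, and induction applies. ∎

The next lemma produces a skew-symmetric matrix of the kind Tutte introduced for graph matchings [13].

**Lemma 6 (Planes).** *Let $F$ be a plane and $J=\{h:F\not\subseteq U_h\}$. Suppose that each $U_h$ with $h\in J$ is a line $\mathbb Cu_h\subset F$. Let $\mathcal K^F$ consist of the $d\in\mathcal K$ with $y_h\in U_h$ for $h\in J$ and $y_h=0$ otherwise. Then no $n_v$ is zero, and writing $y_h=c_hu_h$ identifies $K(\Psi)\cap\mathcal K^F$ with the kernel of*
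$$\big(\Psi_{gh}\det(u_g,u_h)\big)_{g,h\in J}.$$

*Proof.* If $n_v=0$, Lemma 2(a) gives some $U_h=0$, contrary to the hypothesis. For any $c\in\mathbb C^J$, the right side of (1) is a multiple of $n_v$, so it defines a unique $d\in\mathcal K^F$. The condition $Y\Psi e_h\in U_h$ is automatic for $h\notin J$. For $h\in J$, it reads $\sum_g\Psi_{gh}c_g\det(u_g,u_h)=0$. ∎

## Appendix A. Proof of the Local Result (Theorem 1)

### A.1 Patterns violating Condition 1

Suppose first that $m([p])<q$. Delete a factor missed by a maximum matching. Its column is generically in the span of the others, so it can be absorbed into $\Phi$.

Suppose next that $m([p])=q$ and Condition 1 fails at $h$. The other columns have rank $q-1$, but smaller rank on the rows outside $C_h$. Choose, by matchings, a row $v\in C_h$ that increases this smaller rank. Some combination of the other columns then vanishes outside $C_h$ and is nonzero at $v$. Subtracting a multiple of it from $a_h$, and transforming $\Phi$, removes the loading $A_{vh}$.

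Each operation preserves the Zariski closure of the model and lowers $n_{\rm par}$. So Condition 1 is necessary for $\delta=0$, and repeating the operations leads to a pattern satisfying it.

### A.2 The defect formula

Assume Condition 1. If $g$ is odd, Lemma 6 applies to $F=U_g$ with $|J|$ odd. A skew-symmetric matrix of odd order is singular, so $\delta\ge1$. By Lemma 4, it remains to prove the following.

**Claim.** *If $\delta>e_*$, then $\delta=1$ and some factor is odd.*

**Step 1: alternating forms.** The pairs $(\Psi,d)$ with $\dim K(\Psi)=\delta$ and $d\in K(\Psi)$ form an irreducible variety of dimension $\binom{q+1}2+\delta$. Let $\mathcal D$ be the closure of its projection to $d$. Let $S$ be the support of a general $d\in\mathcal D$, and put $F=\langle S\rangle$.

For such a $d$, the condition $d\in K(\Psi)$ consists of the linear equations
$$\sum_{g,h}\Psi_{gh}\,\xi_h(y_g)=0,\qquad(\xi_h)\in\mathcal B(F,0).\tag{4}$$
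An equation is trivial exactly when the matrix $(\xi_h(y_g))$ is skew-symmetric. In that case $\sum c_hy_h=0$ implies $\sum c_h\xi_h=0$, because the $y_g$ span $F$. Thus $\xi_h=\tau(y_h,\cdot)$ for a unique $\tau$ in
$$\mathcal T(d)=\{\tau\text{ alternating on }F:\ \tau(y_h,F\cap U_h)=0\text{ for all }h\}.$$
Conversely, every such $\tau$ gives a trivial equation.

Let $\sigma=\dim\mathcal T(d)$ for general $d$. The system (4) has rank $R(F)-\sigma$, so the fibre dimension theorem gives
$$\dim\mathcal D+\sigma\ge\delta+R(F).\tag{5}$$
Since $\dim\mathcal D\le k(S)$, Lemma 5 forces $\sigma\ge1$.

**Step 2: a second dimension count.** The pairs $(d,\tau)$, with $d$ general in $\mathcal D$ and $\tau\in\mathcal T(d)$, form an irreducible variety $\mathcal P$ of dimension $\dim\mathcal D+\sigma$. Join $v,w\in S$ by an edge when $\tau(n_v,n_w)\ne0$, and shrink $\mathcal P$ so that this graph is constant. Let $S_0$ be its set of isolated vertices and $S_1,\dots,S_\kappa$ its other components, where $\kappa\ge1$. Put $F_0=\langle S_0\rangle\ne F$.

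Map $\mathcal P$ to $\mathcal B=\mathcal B(F,F_0)$ by $\xi_h=\tau(y_h,\cdot)$. For $v\in[p]$ and $w\in S$, define the linear function
$$P_{vw}=\sum_hA_{vh}\,\xi_h(n_w)$$
on $\mathcal B$. By (1), on the image of $\mathcal P$ we have
$$P_{vw}=d_v\tau(n_v,n_w)\quad(v\in S),\qquad P_{vw}=0\quad(v\notin S).\tag{6}$$
In particular, $d_v/d_w=-P_{vw}/P_{wv}$ along every edge.

A point of the image therefore determines $d$ up to one scalar on each of $S_1,\dots,S_\kappa$ and an element of $\mathcal K\cap\mathbb C^{S_0}$. Given $d$, it also determines $\tau$. So the fibres have dimension at most $\kappa+k(S_0)$. If the image has codimension $\gamma$ in $\mathcal B$, then (2) and (5) give
$$\delta\le k(S_0)-R(S_0)+\kappa-\gamma.\tag{7}$$
By Lemma 5, $\gamma<\kappa$.

**Step 3: the image is dense.** Suppose $\kappa\ge2$. Fix a point of $\mathcal P$ and an edge $v_iw_i$ in each $S_i$. The vector $(P_{uw_i})_{u\in[p]}$ lies in $L$, is supported in $S_i$, and is nonzero at $v_i$. By Lemma 2(a), some factor $h_i$ has $v_i\in C_{h_i}$ and $U_{h_i}\subseteq\langle S_i\rangle$.

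For $l\ne i$, the functional $\eta_l=\tau(n_{w_l},\cdot)$ vanishes on $\langle S_i\rangle+F_0$ but not on $n_{v_l}$. Hence $\eta_l\in B_{h_i}(F,F_0)$ and $v_l\notin C_{h_i}$.

The $\kappa$ functions $P_{v_iv_{i+1}}$, indexed cyclically, vanish on the image. At the element of $\mathcal B$ whose only nonzero component is $\xi_{h_i}=\eta_{i+1}$, exactly the $i$-th of them is nonzero. They are thus independent, which gives $\gamma\ge\kappa$, a contradiction. Therefore $\kappa=1$ and $\gamma=0$.

**Step 4: there are no isolated vertices.** Call $h$ *active* if $B_h(F,F_0)\ne0$. By density and (6), $P_{vw}$ vanishes identically when $v\notin S_1$. So all indicators of active factors lie in $S_1$. Conversely, each $v\in S_1$ is an indicator of an active factor, since some $P_{vw}$ is nonzero.

The vectors indexed by $S_0$ are independent. Otherwise, Lemma 2(a) would give a factor with an indicator in $S_0$ and with $U_h\subseteq F_0$, and that factor would be active. Thus $k(S_0)=0$, and (7) yields
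$$\delta=1,\qquad R(S_0)=0.$$
In particular, $F_0\subseteq U_h$ for every $h$.

Let $h$ be active, so that $U_h\subsetneq F$. If $v\in S$ and $n_v\in U_h$, some dependency supported in $C_h\cup\{v\}$ involves $v$. Lemma 2(a) then shows that
$$v\text{ is an indicator of an active factor }h'\text{ with }U_{h'}\subseteq U_h.\tag{8}$$
For $v\in S_0$, this would give $v\in S_1$. Hence $S_0=\emptyset$.

**Step 5: active factors have two indicators.** Fix an active $h$, an indicator $v_0\in C_h$, and $w\in S$ with $n_w\notin U_h$. By (8) and density, every vertex whose vector lies in $U_h$ is adjacent to every vertex whose vector does not. Normalizing $d_w=1$, we get, for $v,u\in S$,
$$d_v=-\frac{P_{vw}}{P_{wv}}\quad(n_v\in U_h),\qquad d_u=-d_{v_0}\frac{P_{uv_0}}{P_{v_0u}}\quad(n_u\notin U_h).$$
By density, this vector of rational functions lies in $\mathcal K$ wherever it is defined on $\mathcal B$.

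At a general point, replace $\xi_h$ by $\lambda\xi_h$ and let $\lambda\to\infty$. A function $P_{xy}$ depends on $\xi_h$ exactly when $x\in C_h$ and $n_y\notin U_h$. So the coordinates of $d$ in $C_h$ grow linearly, while the others stay bounded. The limit of $d/\lambda$ is a relation
$$\sum_{v\in C_h}d'_v\,n_vn_v^\top=0$$
with every $d'_v\ne0$. After one term is removed, the sum has rank $|C_h|-1$, since the remaining vectors are independent. Therefore $|C_h|\le2$. A single indicator would have $n_v=0$ and be isolated, so $|C_h|=2$.

**Step 6: $F$ is a plane.** Suppose that $n_u,n_v,n_w$ are independent, with $u,v,w\in S$. By Steps 4 and 5, these vertices are pairwise adjacent. By (6) and density,
$$P_{uv}P_{vw}P_{wu}=-P_{vu}P_{wv}P_{uw}.$$
The functions with first index $u$ involve only those $\xi_h$ with $U_h=\mathbb Cn_u$, and likewise for $v$ and $w$. Unique factorization forces $P_{uv}=cP_{uw}$ for a constant $c$. Then $n_v-cn_w\in\mathbb Cn_u$, a contradiction. Since $\tau\ne0$, we get $\dim F=2$.

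**Step 7: parity.** The form $\tau$ is now nondegenerate. So $y_h=0$ for inactive $h$, and $y_h\in U_h$ for active $h$. Lemma 6 applies with $J$ the set of active factors, and $\mathcal D\subseteq\mathcal K^F$. Its skew-symmetric matrix has nullity $\delta=1$, so $|J|$ is odd.

The lines $U_h$ with $h\in J$ span $F$. If there were only two distinct lines, the kernel of that matrix would split into two summands, one for each line. Being one-dimensional, it would involve only one line, contradicting that the $y_h$ span $F$. So there are at least three lines, and Lemma 2(c) gives $F=U_g$ for some $g$. This factor is odd. ∎

### A.3 Proof of Corollary 1

Markers ensure Condition 1, and the $n_v$ of the non-markers form a basis. Hence $r(g,h)=|C_g^-\setminus C_h^-|$.

Let $J$ be a set of factors and $T=\bigcup_{g\in J}C_g^-$. Exactly $\sum_h|T\setminus C_h^-|$ pairs of the second kind are available to members of $J$. If $J$ violates Hall's condition, some $g\in J$ must therefore have $C_g^-=T$. All pairs in $T$ are then available too, and $|J|\le\nu(g)$, so $\operatorname{slack}(g)<0$. Conversely, negative slack at $g$ makes $\{h:C_h^-\subseteq C_g^-\}$ violate Hall's condition.

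Finally, suppose $g$ is odd, with $C_g^-=\{u,v\}$. Let $b_u$ and $b_v$ count the factors with $C_h^-=\{u\}$ and $C_h^-=\{v\}$. Their sum is odd, so we may assume $b_u>b_v$. A factor of the first type has slack $b_v-b_u<0$. Thus Condition 2 implies Condition 3 here. ∎

## Appendix B. Proof of the Global Result (Theorem 2)

We compare the tangent spaces at two solutions, an idea used for secant varieties [14] and in rigidity theory [15]. We also use Rado's theorem [16] in the following form. Generic vectors chosen from subspaces $B_h$, $h\in H$, have rank
$$\min_{J\subseteq H}\Big(|H\setminus J|+\dim\sum_{h\in J}B_h\Big).$$

An odd factor has $\nu(g)\ge2$ and slack at most zero. Condition 4 thus implies Condition 3, so $\delta=0$. In particular, no $n_v$ is zero.

### B.1 Two solutions

Fix one loading in each column to be 1. Let $\theta=(A,\Phi,\Omega)$ have algebraically independent free coordinates, as holds almost everywhere. Rescaling columns does not affect the lemmas above. Put $\Psi=\Phi^{-1}$.

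The matrix $\Sigma$ has transcendence degree $n_{\rm par}$. Parameters with a vanishing free loading give a model of smaller dimension. So every other solution $\tilde\theta$ can be normalized in the same way, and it too has algebraically independent coordinates. The roles of the two solutions are therefore symmetric.

Suppose $\tilde\theta\ne\theta$, and put
$$D=\operatorname{Diag}(d)=\tilde A\tilde\Phi\tilde A^\top-A\Phi A^\top .$$
Condition 1 implies $D\ne0$. Let $S=\operatorname{Supp}d$ and $\tilde L=\operatorname{Col}(\tilde A)$. Comparing column spaces gives
$$E:=L+\mathbb C^S=\tilde L+\mathbb C^S=L+\tilde L.$$
Identify $F=\langle S\rangle$ with $E/L$, and put $\tilde F=E/\tilde L$. These spaces have the same dimension $j\ge1$. For $v\in S$, let $\tilde n_v$ be the class of $e_v$ in $\tilde F$. Let $W=\{b:Ab\in\mathbb C^S\}$, of dimension $\nu=|S|-j$.

For a functional $\eta$ on $\tilde F$, put $b=\Phi A^\top\eta$. Then $Ab=-D\eta$, so $b\in W$. The map $\eta\mapsto b$ is injective because $E=L+\tilde L$, and hence $\nu\ge j$. Moreover,
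$$b'^\top\Psi b=-\sum_{v\in S}\frac{(Ab')_v(Ab)_v}{d_v}\qquad(b'\in W).\tag{9}$$

We first exclude $j=1$. In that case $e(S)\le0$ says that at least $\nu$ factors have $F\cap U_h=0$. For each of them, $E\cap\mathbb C^{C_h}=\mathbb Ca_h$. So $a_h=\tilde a_h$, and $(\Psi b)_h=\eta(a_h)=0$. By Lemma 2(a), vectors of $W$ vanish at these indices $h$. We thus have at least $\nu$ equations on $W$ with independent generic coefficients. They force $b=0$, a contradiction. Hence $j\ge2$.

### B.2 Common stresses

Consider the submodel in which all columns lie in $E$ and the error variances outside $S$ are fixed. Its parameter space is, up to a proper closed subset, the fibre through $\theta$ of the rational map $\theta\mapsto(L+\mathbb C^S,\Omega|_{[p]\setminus S})$. Both solutions are generic points of this irreducible fibre. Their Jacobians therefore have the same image, namely the tangent space of the submodel at $\Sigma$.

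Call a symmetric bilinear form $\Theta$ on $E$ a *stress* if it annihilates this tangent space. Explicitly,
$$\Theta(L,L)=0,\qquad\Theta(e_v,e_v)=0\ \ (v\in S),\qquad\Theta(A\Phi e_h,\ E\cap\mathbb C^{C_h})=0\ \ (h\in[q]).$$
The Jacobian is injective, so the stresses form a space of dimension
$$c=\binom{q+j+1}2-\Big[\binom{q+1}2+qj-R(S)+|S|\Big]=-e(S).$$

Each stress also vanishes on $\tilde L\times\tilde L$. It is therefore determined by its values on $L\times\tilde L$, which define a bilinear form $G$ on $\tilde F\times F$. This form satisfies
$$G(\tilde n_v,n_v)=0\qquad(v\in S).\tag{10}$$
Put $\xi_h=\Theta(A\Phi e_h,\cdot)$ and $\Xi=(\xi_h)\in\mathcal B(F,0)$. The classes of the $A\Phi e_h$ span $\tilde F$. So $\Xi$ determines $G$, and the two have the same rank. Reducing the columns of $D$ modulo $\tilde L$ gives
$$\sum_hA_{vh}\xi_h=-d_vG(\tilde n_v,\cdot),\tag{11}$$
where the right side is zero for $v\notin S$.

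A quadratic form on $F$ vanishing at all $n_v$, $v\in S$, would give a stress with $\Xi=0$. Consequently:

$$\text{no nonzero quadratic form on }F\text{ vanishes at all }n_v,\ v\in S.\tag{12}$$

Thus $k:=k(S)=\nu-\binom j2\ge0$, and $c=R(S)-k$.

For $d'\in\mathcal K\cap\mathbb C^S$, write $\operatorname{Diag}(d')=\hat YA^\top+A\hat Y^\top$, where $\hat Y$ lifts $Y(d')$ to $E$. Applying a stress shows that its $\Xi$ satisfies the equation in (4) for $d'$. Let $\mathcal C(\Psi)\subseteq\mathcal B(F,0)$ be the space cut out by all these equations. Since $K(\Psi)=0$, it has dimension $R(S)-k=c$. It therefore consists exactly of the $\Xi$ that come from stresses.

### B.3 Bounding the number of stresses

**Claim.** *If $c\ge1$, then $j\le3$ and $c=1$.*

Let $t$ be the rank of $G$ for a general stress. Let $X$ be the set of $v\in S$ for which $G(\cdot,n_v)\ne0$ for some stress. This set is nonempty and is the same at all generic parameters. By symmetry, it is also the set of $v$ for which $G(\tilde n_v,\cdot)\ne0$ for some stress. A general $G$ of rank one would contradict (10) on $X$. So $t\ge2$.

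Put $Z(\Xi)=\{(\xi_h(x))_h:x\in F\}$, of dimension $t$ for general $\Xi$. Its elements are the vectors $b$ of B.1 with $\eta=G(\cdot,x)$. Hence $Z\subseteq W$. By (9), the restriction of $\Psi$ to $Z\times W$ lies in the span of the forms
$$(b,b')\mapsto(Ab)_v(Ab')_v,\qquad v\in S.$$
Let $\omega\le|S|$ be the dimension of this span.

These two properties of $(\Psi,\Xi)$ are constructible over $\mathbb Q(A)$. They hold for our generic $\Psi$ and all $\Xi\in\mathcal C(\Psi)$. So they hold on a dense open subset of the bundle with fibres $\mathcal C(\Psi)$.

Fix a general $\Xi$ from this bundle. The matrices $\Psi'$ with $\Xi\in\mathcal C(\Psi')$ form a linear space of some codimension $k'\le k$. The restriction property holds on a dense subset of that space, hence on all of it. Restrictions of arbitrary symmetric matrices to $Z\times W$ form a space of dimension $t\nu-\binom t2$. Thus $t\nu-\binom t2\le k'+\omega$, or equivalently
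$$(t-2)\nu+\binom j2-\binom t2-j+(k-k')+(|S|-\omega)\le0.\tag{13}$$
Since $\nu\ge\binom j2$, the left side is at least $(t-1)\big(\binom j2-t/2\big)-j$. This is positive when $j\ge4$ and $2\le t\le j$. So $j\le3$.

If $k'=k$, the fibre dimension theorem shows that the bundle projects densely to $\mathcal B(F,0)$. In that case, a general element of $\mathcal B(F,0)$ has rank $t$ and satisfies $Z\subseteq W$. It follows that every *active* factor, meaning one with $F\not\subseteq U_h$, has $C_h\subseteq S$.

**Case $t=3$.** Then $j=3$, and (13) gives $\nu=3$, $|S|=6$ and $k=k'=0$. There are at least $t=3$ active factors, and at most $\nu=3$. Since $k=0$, no two vectors indexed by $S$ are parallel, and no four lie in a plane. So each active factor has three indicators, and two active factors share at most one. By (12), no two of these triples are disjoint.

Three such triples on six points form a triangle. Each has a private point and shares a different point with each of the others. The rows of $A$ indexed by one triple are therefore independent on the active columns. The three active $\xi_h$ are independent too. By (11), the corresponding three $\tilde n_v$ are independent. This is impossible, since they belong to the indicator set of a factor.

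**Case $t=2$.** Fix a general $G$, and let $\tau$ be an alternating form on $F$ whose kernel is the right kernel of $G$. By (10), for $v\in X$ we have
$$G(\tilde n_v,\cdot)=\epsilon_v\tau(n_v,\cdot),\qquad\epsilon_v\ne0.\tag{14}$$
We show that all stresses factor through the same two-dimensional quotients of $F$ and $\tilde F$. This is immediate if $j=2$, so let $j=3$.

If $b\in Z$ corresponds to $x\in F$ and $b'\in W$, then (11) and (14) give
$$\sum_{v\in X}\frac{(Ab)_v(Ab')_v}{d_v\epsilon_v}=-\tau(NAb',x)=0.$$
The forms indexed by $S\setminus X$ vanish, so $\omega\le|X|-1$. Now (13) forces $X=S$ and $k'=k$. By (11), the indicators of the active factors cover $S$.

Apply Rado's theorem to the nonzero spaces $B_h(F,0)$, whose generic rank is two. Unless they together span a space of dimension two, either there are only two active factors, or all but one of the active $U_h$ lie in a common hyperplane. In both cases, the $n_v$ with $v\in S$ lie on two hyperplanes, contrary to (12). So all stresses factor through one two-dimensional quotient of $F$. By symmetry, the same holds for $\tilde F$.

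If $c\ge2$, this space of $2\times2$ forms contains a member of rank one. Write it as $G(\cdot,x)\otimes\xi$. By (10) and (14), the nonzero quadratic form $\tau(\cdot,x)\,\xi(\cdot)$ vanishes at every $n_v$ with $v\in S$. This contradicts (12) and proves the claim.

### B.4 Conclusion

We have shown that $\nu\ge j\ge2$, and that either $e(S)=0$, or $e(S)=-1$ and $j\le3$.

If $j\ge3$, then $e(\bar S)>-\binom j2$, so the proof of Lemma 4 gives $F=U_g$ for some $g$. If $j=2$, the same follows from (12) and Lemma 2(c). By Lemma 2(b) and (3), this factor satisfies
$$|C_g|=j+1\ge3,\qquad\nu(g)\ge\nu\ge|C_g|-1,\qquad\operatorname{slack}(g)\le-e(S).$$
It violates Condition 4. Hence $\tilde\theta=\theta$. ∎
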